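\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcY}{\mathcal{Y}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{A Complementarity Proof for Ripple-Type Control\\
of Monotone Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a disruption drives voltages or pressures below their safe limits,
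ripple-type control lets each agent respond on its own, and send a beacon to
its peers only after its resources run out. Singh, Cavraro, Bernstein, and
Kekatos showed that the control inputs converge, and that the equilibria within
the input limits are exactly the safe configurations with no beacons. The
latter result assumes a monotone system, a nonempty safe set, a connected
communication graph, and a norm bound on the gains. Its proof excludes unsafe
inputs and persistent beacons by two separate contradictions. This paper gives
a shorter and direct proof. The two nonlinear steps of the scheme combine into
a linear equation for the beacons, after which one inner product settles both
matters. For a continuous system under the same assumptions, this equation also
shows that the beacons converge. Hence every trajectory started within the
input limits tends to a safe equilibrium.
\end{abstract}

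\section{Introduction}\label{sec:intro}
Power grids and water networks receive new set points from a central dispatcher
only at intervals. If a line or a pump fails in between, the devices in the
field must restore safe operation themselves, with little communication and no
reliable model. The ripple-type scheme of Singh, Cavraro, Bernstein, and
Kekatos~\cite{SCBK} serves this purpose. An agent that observes a violation
raises its own input, and passes to its peers whatever part of the correction
it cannot implement. The approach has also been applied to emergency voltage
control in~\cite{CSB},~\cite{Extreme}.

The guarantee in~\cite{SCBK} has two parts. The convergence of the inputs is
immediate from their monotonicity. The substance lies in the description of the
equilibria, for which two contradictions are derived. The first follows a
violation from node to node until the whole network is saturated. The second
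excludes persistent beacons by bounding a maximum operator and taking norms.
This is the simplest earlier proof known to me, and it is the baseline here; I
have not examined the full texts of~\cite{CSB},~\cite{Extreme}.

This paper replaces both arguments by one computation, under the hypotheses
of~\cite{SCBK}: monotonicity, feasibility, connectivity, and a gain bound. At
an equilibrium, the beacons equal an entrywise positive matrix times the
violations. The beacons are also orthogonal to the unused control resources.
Since full control effort is safe, these two facts force the violations to
vanish, and with them the beacons. For continuous systems, the underlying
identity further shows that the beacons converge. This step, which is not
carried out in~\cite{SCBK}, links the limit of a trajectory to the description
of the equilibria.

The ingredients are classical. Splitting a signal into its saturated part and
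its excess is standard in anti-windup control. Agner \emph{et
al.}~\cite{Agner} share such excesses among agents, and study the equilibria of
their controller through the positive inverse of an M-matrix. A linear balance
paired with complementarity underlies the reflection map of Harrison and
Reiman~\cite{HR} and the divisible sandpile~\cite{LMPU}; see~\cite{MCF} for
related saturated networks. The positivity of a convergent Neumann series of an
irreducible nonnegative matrix is textbook material~\cite{BP}. The contribution
here is to apply these ideas to the ripple-type scheme. The proofs invoke no
result from the works above.

\section{System Modeling}\label{sec:model}
The setting is that of~\cite{SCBK}. Each agent $n$ in $\mcN=\{1,\ldots,N\}$
selects a scalar input $u_n$, and each agent in a subset $\mcY$ of size $M$
also measures an output $y_n$.\footnote{\emph{Notation}: Vectors and matrices
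are in boldface, $\bI$ is the identity, and $^\top$ is the transpose. Order
relations, maxima, and minima act entry by entry. The Euclidean norm and the
matrix norm it induces are both written $\|\cdot\|$.} After the disruption,
inputs and outputs are related by $\by=\mathrm{F}(\bu)$, where
$\mathrm{F}:\mathbb{R}^N\to\mathbb{R}^M$ is unknown to the agents.

\begin{assumption}\label{as:1}
The mapping $\mathrm{F}$ is continuous, and $\bu\geq\bu'$ implies
$\mathrm{F}(\bu)\geq\mathrm{F}(\bu')$.
\end{assumption}

Reference~\cite{SCBK} takes $\mathrm{F}$ to be differentiable with a
nonnegative Jacobian. That condition implies Assumption~\ref{as:1}, by the mean
value theorem applied to each output along the segment from $\bu'$ to $\bu$.

\section{Problem Formulation}\label{sec:problem}
Inputs must lie between $\underline{\bu}$ and $\bar{\bu}$, and outputs must not
fall below $\underline{\by}$. Collect the output violations in the nonnegative
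vector $\bef(\bu)\in\mathbb{R}^N$ with entries
\begin{equation*}
f_n(\bu):=\begin{cases}
\max\{0,\underline{y}_n-y_n(\bu)\}, & n\in\mcY\\
0, & n\notin\mcY.
\end{cases}
\end{equation*}
The goal is to reach the safe set
\begin{equation*}
\mcF:=\{\bu:~\underline{\bu}\leq\bu\leq\bar{\bu},~\bef(\bu)=\bzero\}.
\end{equation*}
If $\mcF$ contains some $\bu'$, Assumption~\ref{as:1} gives
$\mathrm{F}(\bar{\bu})\geq\mathrm{F}(\bu')\geq\underline{\by}$. Thus, as
observed in~\cite{SCBK}, full control effort is safe:
\begin{equation}\label{eq:full}
\bef(\bar{\bu})=\bzero.
\end{equation}

\section{Ripple-Type Network Control}\label{sec:control}
Agents exchange beacons $\blambda\in\mathbb{R}^N$ over a connected undirected
graph $\mcG_c$ on $\mcN$ with adjacency matrix $\bA$. Their gains form three
diagonal matrices $\bD_1,\bD_2,\bD_3$ with positive diagonals, denoted by
$\operatorname{dg}(\boldsymbol{\eta}_i)$ in~\cite{SCBK}. Starting from $\bu(0)$
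and $\blambda(0)=\bzero$, the scheme repeats the following for $t=0,1,\ldots$

\emph{Step 1:} Measure the violations $\bef(\bu(t))$.

\emph{Step 2:} Form the target
\begin{equation}\label{eq:target}
\hat{\bu}(t+1)=\bu(t)+\bD_1\bef(\bu(t))+\bD_2\bA\blambda(t).
\end{equation}

\emph{Step 3:} Transmit the beacons
\begin{equation}\label{eq:beacon}
\blambda(t+1)=\bD_3\max\{\bzero,\hat{\bu}(t+1)-\bar{\bu}\}.
\end{equation}

\emph{Step 4:} Apply the inputs
\begin{equation}\label{eq:input}
\bu(t+1)=\min\{\hat{\bu}(t+1),\bar{\bu}\}.
\end{equation}

An \emph{equilibrium} is a pair $(\bu,\blambda)$ that these steps leave
unchanged. Propositions~\ref{prop:converge} and~\ref{prop:equilibrium} below
are Propositions~2 and~3 of~\cite{SCBK}, with the role of the lower input limit
made explicit (see Remark~\ref{re:lower}). Proposition~\ref{prop:safe} joins
the two. All three are proved in the Appendix.

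\begin{proposition}\label{prop:converge}
For every $\bu(0)\in\mathbb{R}^N$ and all positive gains, the inputs $\bu(t)$
tend to a limit $\bu^\star\geq\min\{\bu(0),\bar{\bu}\}$.
\end{proposition}

\begin{proposition}\label{prop:equilibrium}
Suppose that Assumption~\ref{as:1} holds, $\mcF\neq\emptyset$, $\mcG_c$ is
connected, and $\bH:=\bD_2\bD_3\bA$ satisfies
\begin{equation}\label{eq:gain}
\|\bH\|<1.
\end{equation}
Then the equilibria are exactly the pairs with $\bu\leq\bar{\bu}$,
$\bef(\bu)=\bzero$, and $\blambda=\bzero$. In particular, those with
$\bu\geq\underline{\bu}$ form the set $\mcF\times\{\bzero\}$.
\end{proposition}

\begin{proposition}\label{prop:safe}
Under the hypotheses of Proposition~\ref{prop:equilibrium}, if
$\bu(0)\geq\underline{\bu}$, then $\bu^\star\in\mcF$ and
$\blambda(t)\to\bzero$.
\end{proposition}

\begin{remark}\label{re:lower}
The condition $\bu\geq\underline{\bu}$ is tacit in~\cite{SCBK}, whose proof
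takes the inputs to be within their range, although~\eqref{eq:input} enforces
only the upper limit. It holds along every trajectory started within the input
limits. Without it, equilibria can lie outside $\mcF$, as
Section~\ref{sec:tests} shows.
\end{remark}

\begin{remark}
The saving over~\cite{SCBK} comes from using \eqref{eq:beacon}
and~\eqref{eq:input} jointly. Bounding~\eqref{eq:beacon} gives the inequality
$\blambda\leq\bH\blambda$ used there, which applies only once a separate
argument has established safety. Together, the two steps give the
equality~\eqref{eq:balance}, which holds at safe and unsafe points alike and
can simply be solved for the beacons.
\end{remark}

\begin{remark}
The proofs use~\eqref{eq:gain} only through $\sum_k\|\bH^k\|<\infty$, so it
suffices that $\bH$ have spectral radius below one. They do not use the
symmetry of $\bA$, so $\mcG_c$ may be any strongly connected directed graph.
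\end{remark}

\section{Analytical Tests}\label{sec:tests}
A small example shows why the lower limit and the gain bound appear. Take two
linked agents with inputs limited to $[0,1]$ and one output $y_1=u_1$ with
$\underline{y}_1=1$. Set $\bD_1=2\bI$, $\bD_2=\gamma\bI$, and $\bD_3=\bI$, so
that $\|\bH\|=\gamma$.

\paragraph{The Lower Input Limit}
For every $\gamma>0$, the input $\bu=[1,-1]^\top$ with $\blambda=\bzero$ is an
equilibrium, yet $\bu\notin\mcF$.

\paragraph{The Gain Bound}
From $\bu(0)=[0,1]^\top$, one iteration gives $\bu(1)=\bar{\bu}$ and
$\blambda(1)=[1,0]^\top$. Afterwards the inputs stay fixed, while
$\blambda(t+1)=\gamma\bA\blambda(t)$. The beacon therefore alternates between
the agents with magnitude $\gamma^{t-1}$, and has no limit if $\gamma\geq1$.
Convergence of the inputs alone thus does not imply convergence to an
equilibrium, and Proposition~\ref{prop:safe} fails if~\eqref{eq:gain} is
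relaxed to $\|\bH\|\leq1$.

\section{Conclusions}
The beacons of ripple-type control obey an exact linear recursion. For a
continuous, monotone, and feasible system with connected communication and
gains satisfying~\eqref{eq:gain}, its steady state identifies the equilibria
through one inner product. Its stability then shows that trajectories started
within the input limits approach a safe equilibrium. Upper limits on the
outputs remain outside the scope of the argument, since full control effort
need no longer be safe.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:converge}]
This is the argument of~\cite{SCBK}. Violations and beacons are nonnegative, so
\eqref{eq:target} and~\eqref{eq:input} give
$\min\{\bu(t),\bar{\bu}\}\leq\bu(t+1)\leq\bar{\bu}$. From $t=1$ on, the inputs
are thus nondecreasing and lie between $\min\{\bu(0),\bar{\bu}\}$ and
$\bar{\bu}$.
\end{proof}

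\begin{proof}[Proof of Proposition~\ref{prop:equilibrium}]
Since $\max\{0,a-b\}=a-\min\{a,b\}$, \emph{Steps 3} and \emph{4} give
$\blambda(t+1)=\bD_3(\hat{\bu}(t+1)-\bu(t+1))$. By~\eqref{eq:target}, this
reads
\begin{equation}\label{eq:balance}
\begin{split}
\blambda(t+1)={}&\bH\blambda(t)+\bD_3\bD_1\bef(\bu(t))\\
&+\bD_3\big(\bu(t)-\bu(t+1)\big).
\end{split}
\end{equation}
At an equilibrium, it becomes $(\bI-\bH)\blambda=\bD_3\bD_1\bef(\bu)$,
so~\eqref{eq:gain} yields
\begin{equation*}
\blambda=\bG\bef(\bu),\qquad
\bG:=(\bI+\bH+\bH^2+\cdots)\bD_3\bD_1 .
\end{equation*}
Every entry of $\bG$ is positive, because $\bH\geq\bzero$ and
$(\bH^k)_{mn}>0$ when $k$ is the distance between $m$ and $n$ in $\mcG_c$.
\emph{Steps 3} and \emph{4} also give $\bu\leq\bar{\bu}$, and $\lambda_n=0$
whenever $u_n<\bar{u}_n$. Hence
\begin{equation*}
0=(\bar{\bu}-\bu)^\top\blambda=(\bar{\bu}-\bu)^\top\bG\,\bef(\bu).
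\end{equation*}
As $\bG$ is entrywise positive, one of the nonnegative vectors $\bar{\bu}-\bu$
and $\bef(\bu)$ is zero. By~\eqref{eq:full}, either way $\bef(\bu)=\bzero$, and
so $\blambda=\bG\bef(\bu)=\bzero$.

Conversely, if $\bu\leq\bar{\bu}$ and $\bef(\bu)=\blambda=\bzero$, the target
equals $\bu$, and \emph{Steps 3} and \emph{4} return $(\bu,\bzero)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Write~\eqref{eq:balance} as $\blambda(t+1)=\bH\blambda(t)+\bb(t)$. The sequence
$\bb(t)$ converges, by Proposition~\ref{prop:converge} and the continuity of
$\bef$. Then
\begin{equation*}
\blambda(t)=\sum_{k=0}^{t-1}\bH^k\,\bb(t-1-k)
\end{equation*}
converges by dominated convergence, its $k$-th term having norm at most
$\|\bH\|^k\sup_s\|\bb(s)\|$. The update
\eqref{eq:target}--\eqref{eq:input} is continuous, so the limit of
$(\bu(t),\blambda(t))$ is an equilibrium. Because
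$\bu^\star\geq\min\{\bu(0),\bar{\bu}\}\geq\underline{\bu}$,
Proposition~\ref{prop:equilibrium} places it in $\mcF\times\{\bzero\}$.
\end{proof}

\end{document}
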